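\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Simple Proof of Optimality for Nonzero Equilibria\\ of Quadratic Finance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the optimality theorem for the Quadratic Finance mechanism of Buterin, Hitzig, and Weyl. The setting is theirs: information is complete, utility is quasi-linear, values are concave, smooth and nondecreasing, and citizens ignore their effect on the deficit. Every nonzero pure Nash equilibrium maximizes welfare, and every welfare-maximizing funding level arises in equilibrium. The word ``nonzero'' cannot be dropped, and we determine exactly when contributing nothing is an equilibrium. All three statements follow from one inequality, obtained by expanding a square. The proof never differentiates the funding rule, treats contributors and non-contributors alike, and extends to values that are not smooth.
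\end{abstract}

\section{Introduction}

A sponsor who matches private donations to a public good has to choose a matching formula, usually without knowing what the good is worth to the donors. \citet{bhw}, henceforth BHW, proposed Quadratic Finance (QF), under which contributions $c_1,\dots,c_N$ produce funding $(\sum_i\sqrt{c_i})^2$. Their main result, Proposition 3, says that this formula delivers the welfare-maximizing level of funding. It assumes complete information, quasi-linear utility, concave, smooth and increasing values, and citizens who disregard the cost of the match.

BHW differentiate each contributor's payoff and add the resulting first-order conditions. The calculation takes two lines, but three further arguments are needed to make it a proof of the theorem. The first concerns non-contributors, who appear in the sum although the funding rule is not differentiable at their choice. The second must show that the first-order conditions describe best responses, so that an optimal equilibrium exists. The third must decide when the good is funded at all, a question BHW leave to the reader.

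We replace the calculation and all three supplements with a single inequality. Give citizen $i$ the share $s_i=\sqrt{c_i}/\sum_j\sqrt{c_j}$. To move funding from $F$ to $G$, she must change her contribution by
\[
s_i\,(G-F)+(1-s_i)\,(\sqrt G-\sqrt F)^2 .
\]
The first term is what she would pay if she bore the share $s_i$ of the cost. The second is a penalty for moving. It is never negative, so a level that everyone likes best at these shares is an equilibrium. When $F>0$ it is of second order, so it cannot hold a citizen with concave values at a level she does not like best. The shares sum to one, so a level that everyone likes best maximizes welfare.

Under BHW's assumptions, this shows that every nonzero equilibrium is optimal and that every optimal level is attained in equilibrium. The same inequality shows when the zero profile is an equilibrium. That can happen even if the good deserves funding, so the theorem is false if read as a claim about all equilibria.

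Section \ref{background} places the argument in the literature, and Section \ref{model} sets out the model. Section \ref{analysis} gives the proof, all of which is in \ref{baseline}, and discusses its meaning. Section \ref{extensions} takes up non-smooth values and negative contributions. Section \ref{conclusion} concludes.

\section{Background}\label{background}

\subsection{Public goods problems}

A public good is efficiently supplied when the marginal values of all citizens together equal its marginal cost \citep{samuelson}. An unmatched donor compares that cost with her own marginal value alone, and so donations usually fall short \citep{bbv}. The remedy of \citet{lindahl} is to split the cost into personal shares at which all citizens ask for the same quantity; see also \citet{foley}. We use this idea, but no theorem about it.

\subsection{Literature}

Quadratic charges for influence over a public decision go back to \citet{gl} and \citet{hz}, and they underlie Quadratic Voting \citep{lw}. The Groves--Ledyard tax explicitly combines a linear cost share with a quadratic penalty. \citet{hurwicz} and \citet{walker} built games whose Nash equilibria yield Lindahl allocations. Our proof finds a related structure inside QF.

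The closest work is BHW itself, to which the mechanism and the theorem are due. The shares $s_i$ already appear in their first-order condition. \citet{pasquini} rederives optimality from that condition, and also uses the shares to measure the matching funds that QF requires. \citet{fm} show that the efficiency of QF survives incomplete information only under knife-edge conditions. As we recall it, their paper also formalizes the complete-information result as the existence of an efficient equilibrium and notes the inefficient zero equilibrium. We have not been able to check its full text, so our comparison of proofs is with the argument as BHW and Pasquini give it.

We claim no priority for the statements about the smooth model. Our contribution is their derivation from \eqref{identity} and \eqref{key} below. The step that removes the penalty is a standard device of convex optimization, used to show that fixed points of a proximal map are optima \citep{pb}. We prove it in place.

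\section{Model}\label{model}

\subsection{Individual preferences and actions}

There are $N$ citizens. In BHW's model, utility is additive across goods and no budget constraint links them, so each good is a separate game. We therefore fix one good and omit its index.

Citizen $i$ values the funding level $F\ge0$ at $V_i(F)$. Each $V_i:[0,\infty)\to\mathbb R$ is concave, nondecreasing and differentiable. At zero, $V_i'(0)$ denotes the right derivative, which we allow to be $+\infty$. Citizen $i$ chooses a contribution $c_i\ge0$ and receives the payoff $V_i(F)-c_i$. As in BHW's baseline analysis, she treats any tax that finances the match as fixed, and we leave it out of her payoff.

\subsection{Funding mechanism}

\begin{definition}[Quadratic Finance]
Under QF, the profile $c=(c_1,\dots,c_N)$ funds the good at the level $F=(\sum_i\sqrt{c_i})^2$. The profile is an \emph{equilibrium} if no citizen can raise her payoff by changing her own contribution.
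\end{definition}

\subsection{Welfare and optimality}

Let $V=\sum_iV_i$. Welfare is $W(F)=V(F)-F$.

\begin{definition}[Optimality]
A funding level is \emph{optimal} if it maximizes $W$ on $[0,\infty)$.
\end{definition}

By concavity, $F$ is optimal exactly when $V'(F)\le1$, with equality if $F>0$. BHW take the maximizer to exist and be unique. They accordingly define optimality by two conditions: (i) $F=0$ if $V'(0)\le1$, and (ii) $V'(F)=1$ if $V'(0)>1$. Corollary \ref{original} states the result in that form.

\section{Design and Analysis}\label{analysis}

\subsection{Baseline analysis}\label{baseline}

Call $s_1,\dots,s_N$ \emph{shares} if they are nonnegative and sum to one. The profiles with funding level $F$ are exactly those of the form $c_i=s_i^2F$ for some shares. Fix such a profile and put
\[
L_i(G)=V_i(G)-s_iG .
\]
The functions $L_i$ are concave, and they sum to $W$.

The square roots of the contributions other than $i$'s add up to $(1-s_i)\sqrt F$. For $G\ge0$, let $b_i(G)=\big(\sqrt G-(1-s_i)\sqrt F\big)^2$. Expanding the square gives
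\begin{equation}\label{identity}
b_i(G)-c_i=s_i\,(G-F)+(1-s_i)\,(\sqrt G-\sqrt F)^2 .
\end{equation}
Any contribution by $i$ equals $b_i(G)$ for the level $G$ that it produces. Conversely, for any $G\ge0$, contributing $b_i(G)$ produces a level of at least $G$, and hence a payoff of at least $V_i(G)-b_i(G)$.\footnote{With $a=(1-s_i)\sqrt F$, the square root of the level produced is $a+|\sqrt G-a|\ge\sqrt G$, and $V_i$ is nondecreasing. This is why the constraint $c_i\ge0$ needs no separate treatment.} So the profile is an equilibrium if and only if $V_i(G)-b_i(G)\le V_i(F)-c_i$ for all $i$ and $G$. By \eqref{identity}, this condition is
\begin{equation}\label{key}
L_i(G)-L_i(F)\le(1-s_i)\,(\sqrt G-\sqrt F)^2\qquad\text{for all $i$ and all $G\ge0$.}
\end{equation}

\begin{proposition}[Optimality of Quadratic Finance]\label{main}
In the model of Section \ref{model}:
\begin{enumerate}
\item[(a)] Every nonzero equilibrium funds the good at an optimal level.
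\item[(b)] Every optimal level is the funding level of an equilibrium.
\item[(c)] The zero profile is an equilibrium if and only if $V_i'(0)\le1$ for every $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $F>0$, the right side of \eqref{key} is at most $(G-F)^2/F$. For $G\ge0$ and $0<\theta<1$, concavity and \eqref{key} therefore give
\[
\theta\,\big[L_i(G)-L_i(F)\big]\le L_i\big(F+\theta(G-F)\big)-L_i(F)\le\theta^2\,(G-F)^2/F .
\]
Divide by $\theta$ and let $\theta\to0$. Then $F$ maximizes every $L_i$, and so it maximizes their sum $W$.

(b) If $F$ is optimal, the nonnegative numbers $V_i'(F)$ sum to at most one, and to exactly one if $F>0$. Choose shares $s_i\ge V_i'(F)$, necessarily with equality if $F>0$. Then $F$ maximizes every $L_i$, so \eqref{key} holds for the profile $c_i=s_i^2F$.

(c) At $F=0$, \eqref{key} says that $V_i(G)-V_i(0)\le G$ for all $i$ and $G$. By concavity, this means $V_i'(0)\le1$ for all $i$.
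\end{proof}

\subsection{Intuition}

Think of $L_i(G)$ as citizen $i$'s surplus when she is billed the fraction $s_i$ of the cost. By \eqref{identity}, QF offers her this Lindahl price for changes in funding, plus a penalty. When $F>0$, a small step toward a level she prefers brings a gain at least proportional to the step, while the penalty is of the order of its square. She stays put only if there is no such level.

When $F=0$, the penalty becomes $(1-s_i)G$. It is now linear, and it raises her price from $s_i$ to one. Nobody's gift is matched until somebody else gives, and that is the source of the exception in the theorem.

The Lindahl prices govern only marginal incentives. Citizen $i$ actually contributes $s_i^2F$ rather than $s_iF$, and the sponsor covers the difference.

\subsection{Properties of the equilibria}

First, we recover the theorem in BHW's terms, together with a formula for the contributions.

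\begin{corollary}[The Conditions of BHW]\label{original}
Suppose that $W$ has a unique maximizer $F^*$.
\begin{enumerate}
\item[(i)] If $V'(0)\le1$, the zero profile is the only equilibrium.
\item[(ii)] If $V'(0)>1$, there is exactly one nonzero equilibrium. It is $c_i=V_i'(F^*)^2F^*$, and its funding level $F^*$ satisfies $V'(F^*)=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $F^*=0$. Part (b) supplies the zero equilibrium and part (a) excludes all others. In case (ii), $F^*>0$ and part (b) supplies the stated equilibrium. By the proof of (a), any nonzero equilibrium has level $F^*$, and this level maximizes each $L_i$. Hence $s_i=V_i'(F^*)$.
\end{proof}

Second, no proof can remove the word ``nonzero.'' Let $N=2$ and $V_1(F)=V_2(F)=\frac34\log(1+F)$. The optimal level is $\frac12$, and it is reached in the equilibrium $c_1=c_2=\frac18$. But $V_i'(0)=\frac34$, so by (c) the zero profile is also an equilibrium.

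Third, this exception is only a failure of coordination. With payoffs measured before tax, as in Section \ref{model}, we have the following.

\begin{corollary}[Undominated Equilibria]
Suppose that an optimal level exists. Then every suboptimal equilibrium is Pareto dominated by an optimal one.
\end{corollary}

\begin{proof}
By (a), a suboptimal equilibrium is the zero profile, which pays citizen $i$ the amount $V_i(0)$. By (b), there is an equilibrium $c$ with an optimal level $F$. There each citizen gets at least $V_i(0)$, since she is free to contribute nothing. Because $\sum_ic_i\le F$, the payoffs at $c$ sum to at least $W(F)>W(0)=\sum_iV_i(0)$. Someone is therefore strictly better off.
\end{proof}

\section{Variations and Extensions}\label{extensions}

\subsection{Failures of smoothness}

Proposition \ref{main} holds for all concave nondecreasing values, with $V_i'(0)$ still read as a right derivative. Only the choice of shares in (b) used differentiability, and only when $F>0$.

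To make that choice in general, let $r_i$ and $\ell_i$ be the right and left derivatives of $V_i$ at an optimal $F>0$. Then $0\le r_i\le\ell_i<\infty$, and optimality gives $\sum_ir_i\le1\le\sum_i\ell_i$. We can therefore pick shares with $s_i\in[r_i,\ell_i]$. As before, $F$ maximizes every $L_i$ and \eqref{key} holds.

The contributions need no longer be unique. If $N=2$ and $V_1(F)=V_2(F)=\min\{F,1\}$, all shares support the optimal level $1$.

\subsection{Negative contributions}

BHW also consider a signed mechanism, in which citizen $i$ chooses $x_i\in\mathbb R$, pays $x_i^2$, and the good receives $F=(\sum_ix_i)^2$. Here every equilibrium with $F>0$ is optimal whenever the values are concave, even if they are not monotone.

To see this, reverse all signs if necessary so that $\sum_ix_i=\sqrt F$, and put $s_i=x_i/\sqrt F$. These numbers sum to one, though some may be negative. Citizen $i$ can produce any level $G\ge0$ exactly by paying $b_i(G)$, so \eqref{key} holds in equilibrium. Its right side is at most $|1-s_i|\,(G-F)^2/F$, and the proof of (a) applies with this bound.

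Part (b) does not carry over to non-monotone values. With $V_1(F)=2F$ and $V_2(F)=-F^2/2$, the level $1$ is optimal. Yet citizen 1's payoff is unbounded in $x_1$, so no equilibrium exists.

\section{Conclusion}\label{conclusion}

Under QF, the cost of changing the funding level is a Lindahl share plus a nonnegative penalty, which is of second order once the good is funded. In BHW's baseline model, that fact shows both that nonzero equilibria are optimal and that optimal levels are attained. It also explains why the zero profile is an exception. The argument relies on concavity, complete information and citizens who ignore the deficit. Whether a similar decomposition can give simple welfare bounds when matching funds are limited is a question we leave open.

\begin{thebibliography}{99}\small

\bibitem[Bergstrom et~al.(1986)]{bbv}
Bergstrom, T., L. Blume, and H. Varian (1986). On the private provision of public goods. \emph{Journal of Public Economics} 29(1), 25--49.

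\bibitem[Buterin et~al.(2019)]{bhw}
Buterin, V., Z. Hitzig, and E.~G. Weyl (2019). A flexible design for funding public goods. \emph{Management Science} 65(11), 5171--5187. arXiv:1809.06421.

\bibitem[Foley(1970)]{foley}
Foley, D.~K. (1970). Lindahl's solution and the core of an economy with public goods. \emph{Econometrica} 38(1), 66--72.

\bibitem[Freitas and Maldonado(2022)]{fm}
Freitas, L.~V.~M., and W.~L. Maldonado (2022). Quadratic funding with incomplete information. Global Priorities Institute Working Paper 10-2022. Later published in \emph{Social Choice and Welfare}.

\bibitem[Groves and Ledyard(1977)]{gl}
Groves, T., and J. Ledyard (1977). Optimal allocation of public goods: A solution to the ``free rider'' problem. \emph{Econometrica} 45(4), 783--809.

\bibitem[Hurwicz(1979)]{hurwicz}
Hurwicz, L. (1979). Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points. \emph{Review of Economic Studies} 46(2), 217--225.

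\bibitem[Hylland and Zeckhauser(1979)]{hz}
Hylland, A., and R. Zeckhauser (1979). A mechanism for selecting public goods when preferences must be elicited. Discussion paper, Kennedy School of Government, Harvard University.

\bibitem[Lalley and Weyl(2018)]{lw}
Lalley, S.~P., and E.~G. Weyl (2018). Quadratic voting: How mechanism design can radicalize democracy. \emph{AEA Papers and Proceedings} 108, 33--37.

\bibitem[Lindahl(1919)]{lindahl}
Lindahl, E. (1919). \emph{Die Gerechtigkeit der Besteuerung}. Lund: Gleerup.

\bibitem[Parikh and Boyd(2014)]{pb}
Parikh, N., and S. Boyd (2014). Proximal algorithms. \emph{Foundations and Trends in Optimization} 1(3), 127--239.

\bibitem[Pasquini(2020)]{pasquini}
Pasquini, R.~A. (2020). Quadratic funding and matching funds requirements. arXiv:2010.01193.

\bibitem[Samuelson(1954)]{samuelson}
Samuelson, P.~A. (1954). The pure theory of public expenditure. \emph{Review of Economics and Statistics} 36(4), 387--389.

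\bibitem[Walker(1981)]{walker}
Walker, M. (1981). A simple incentive compatible scheme for attaining Lindahl allocations. \emph{Econometrica} 49(1), 65--71.

\end{thebibliography}
\end{document}
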